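# The Causal Description Gap from One Matrix Identity: A Noiseless Proof of the Quadratic Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emadi (2026) showed that an acyclic structural causal model on $n$ binary variables can have an observational law describable in $O(1)$ bits and single-variable intervention laws that require $\Theta(n^2)$ more. We give a simpler proof. Take any acyclic graph and let each variable be the XOR of its parents, with no noise. Without intervention, every variable is zero. Setting the variables to one, one at a time, displays the columns of $(I-W)^{-1}$, where $W$ is the adjacency matrix over $\mathbb F_2$. Observations therefore reveal nothing about the graph, while interventions determine it. This raises the gap from $(n-1)^2/4$ to $\binom n2$ bits, which has the optimal leading constant for fixed finite gate and noise libraries. The same identity gives the optimal rate at every indegree, a quadratic gap at every fixed total-variation error below $1$, and Emadi's counterfactual separations. We also prove the theorem for the original bipartite family, with its original bounds.

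## 1 Introduction

Two systems can look identical when left alone and behave differently when manipulated. Pearl's hierarchy [10] accordingly places observations, interventions, and counterfactuals on three rungs, and a lower rung generally does not determine a higher one [3]. How many bits are missing?

Emadi [6] posed this question for structural causal models (SCMs) and answered it using Kolmogorov complexity. The main theorem, [6, Theorem 4.4], gives $2^{m^2}$ models on $n=2m+1$ binary variables with one observational law of constant complexity. Their intervention answers can always be described in $m^2+O(1)$ bits. All but a $2^{-c}$ fraction need at least $m^2-c-O(1)$ bits, even when the observational law is supplied.

**Removing the randomness and the layers.** The proof in [6], the only earlier one we know, is already elementary. It uses a random root, a layer of copy gates, and a layer of AND gates. Two cases for the root give the observational law. Two cases for each potential edge give the post-intervention marginals, from which the graph is decoded. Our construction has one gate type, no noise, and no layers, and the identity $(I-W)Z=I$ replaces the case analysis. The final step, counting short programs, is common to both proofs.

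**Contributions.**

1. **A simpler quadratic separation.** Noiseless parity circuits give the bounds of [6] at $n=2m+1$, and the same proof gives $\binom n2$ bits for every $n$ (Theorem 4.2).
2. **The original family.** We also prove the statement for Emadi's own models (Theorem 4.4). There the decoding idea is Emadi's, and we only merge its four cases into one formula.
3. **Optimality and robustness.** Parity circuits are optimal to within $O(n)$ bits at every indegree, and their quadratic gap survives any fixed error $\varepsilon<1$. The corresponding results in [6] use separate constructions for bounded and linear indegree, and require $\varepsilon<1/4$.
4. **Counterfactual separations.** Adding fair noise moves the argument up one rung. The modular-XOR and masked-parity families of [6] are special cases.

| Family | Lower rung | Higher rung | Ambiguity | Gap | Where |
|---|---|---|---|---|---|
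| Parity circuits | $\mathsf{Obs}$ | $\mathsf{Int}_1$ | $2^{\binom n2}$ | $\sim n^2/2$ | §4.1 |
| Bipartite graphs of [6] | $\mathsf{Obs}$ | $\mathsf{Int}_1$ | $2^{m^2}$ | $\sim n^2/4$ | §4.2 |
| Parity, indegree $\le d$ | $\mathsf{Obs}$ | $\mathsf{Int}_1$ | $D_{n,d}$ | $\Theta(nd\log\frac{en}{d})$ | §4.3 |
| Parity with fair noise | $\mathsf{Int}_{\rm all}$ | $\mathsf{CF}_1$ | $2^{\binom n2}$ | $\sim n^2/2$ | §5 |

*Table 1. Ambiguity is the number of higher-rung answers in the family. The gaps hold for a uniform member with high probability. $D_{n,d}$ counts the labeled acyclic digraphs of indegree at most $d$.*

## 2 Related Work

**Pearl's causal hierarchy.** The definitions, the separation theorem, and the strategy of counting compatible answers are due to Emadi [6]. Parity mechanisms are a familiar source of non-identifiability, for example in Shpitser and Pearl [11], and [6] uses noisy two-layer parity models at the counterfactual rung. We use parity without noise, on arbitrary acyclic graphs, at the interventional rung.

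**Linear causal models.** Our matrix identity is the classical relation between direct and total effects, which goes back to Wright's path analysis [13]. Eberhardt, Hoyer, and Scheines [5] and Hyttinen, Eberhardt, and Hoyer [7] use such relations to identify real linear models from experiments. Our contribution is to apply it over $\mathbb F_2$ to the description gap.

**Learning networks by intervention.** Deterministic Boolean networks with forced values are studied in [1, 2]. Khanzadeh et al. [8] count observationally equivalent Boolean models through their unobserved truth-table entries. Path queries [4, 12] reveal reachability, so they miss any edge that shortcuts a longer path, and [12] proves a quadratic query lower bound for graphs without such edges. Parity detects shortcuts too, which is why we need no layers.

**Description length.** We use only Kraft's inequality and the standard incompressibility argument [9].

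## 3 Framework: Query-Class Description Length

We recall the definitions of [6] and record the counting step. Logarithms are base two, $[n]=\{1,\dots,n\}$, and $\delta_x$ is the point mass at $x$.

### 3.1 Models and Causal Answers

**Definition 3.1 (Structural causal model).** An SCM $M$ consists of a directed acyclic graph (DAG) on $[n]$ and computable equations
$$X_j:=f_j\bigl((X_i)_{i\in\mathrm{pa}(j)},U_j\bigr)\in\{0,1\}.$$
The noises $U_j$ are independent and finite-valued, with rational probabilities. They may be constant. The intervention $\mathrm{do}(X_S=x_S)$ replaces the equations indexed by $S$ with constants. We write $X^{(i\leftarrow b)}$ for the state under $\mathrm{do}(X_i=b)$, computed from the same noise as $X$.

**Definition 3.2 (Query families).** Each of the following answers is encoded by tables of rationals in lowest terms.

- $\mathsf{Obs}(M)$ is the law of $X$.
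- $\mathsf{Int}_1(M)$ lists the law of $X$ and its laws under the $2n$ interventions $\mathrm{do}(X_i=b)$.
- $\mathsf{Int}_{\rm all}(M)$ lists its laws under all interventions $\mathrm{do}(X_S=x_S)$.
- $\mathsf{CF}_1(M)$ lists the joint law of $(X,X^{(i\leftarrow0)},X^{(i\leftarrow1)})$ for each $i$.

### 3.2 Description Lengths and Causal Gaps

**Definition 3.3 (Description length and gap).** Let $K(z\mid w)$ be the length of a shortest program that outputs $z$ from input $w$ on a fixed universal prefix-free machine. For the query families above, put
$$\mathrm{DL}(Q;M)=K(Q(M)\mid n),\qquad \Delta(Q_2\mid Q_1;M)=K(Q_2(M)\mid Q_1(M),n).$$
We write $\mathrm{DL}_1,\mathrm{DL}_2,\mathrm{DL}_3$ for the description lengths of $\mathsf{Obs},\mathsf{Int}_1,\mathsf{CF}_1$, and $\Delta_{2|1}(M)$ for $\Delta(\mathsf{Int}_1\mid\mathsf{Obs};M)$.

**Lemma 3.4 (Counting and coding).** *Consider a list of $N$ SCMs on $n$ variables.*

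1. *If they share their $Q_1$ answer and have distinct $Q_2$ answers, then a uniform member $M$ satisfies, for every $c\ge0$,*
$$\Pr[\Delta(Q_2\mid Q_1;M)\ge\log N-c]>1-2^{-c}.$$
2. *If a fixed algorithm produces the list from $n$, then all description lengths and gaps of its members are at most $\log N+O(1)$.*

*Proof.* The programs that halt on a given input satisfy Kraft's inequality $\sum_p2^{-|p|}\le1$. Hence, for every real $t$,
$$\text{fewer than }2^t\text{ of them have length less than }t.\tag{1}$$
Distinct answers need distinct programs, so $t=\log N-c$ gives part 1. For part 2, a fixed program builds the list, reads an index of exactly $\lceil\log N\rceil$ bits, and evaluates that model on all noise values. ∎

Taking $c=0$ in part 1 gives the worst-case lower bound $\log N$.

## 4 Observational–Interventional Separations

Sections 4.1 and 4.2 prove the quadratic separation in full. Sections 4.3 and 4.4 give extensions, whose proofs are in Appendix A.

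### 4.1 Parity Circuits

**Definition 4.1 (Parity circuit).** For a DAG $G$ on $[n]$, let $C_G$ be the noiseless SCM
$$X_j:=\bigoplus_{i\in\mathrm{pa}_G(j)}X_i,$$
where an empty XOR is $0$. Over $\mathbb F_2$ these equations read $X=WX$, with $W_{ji}=1$ exactly when $i\to j$ is an edge.

We identify a graph with its edge set.

**Theorem 4.2 (Quadratic separation).** *Let $E$ be a DAG on $[n]$ with $k$ edges, produced from $n$ by a fixed algorithm. The models $C_G$, $G\subseteq E$, share one observational law, and $\mathrm{DL}_1(C_G)=O(1)$. Moreover:*

1. ***Upper bound.*** *For every $G\subseteq E$, $\mathrm{DL}_2(C_G)\le k+O(1)$.*
2. ***Lower bound.*** *For uniform $G\subseteq E$ and every $c\ge0$,*
$$\Pr[\Delta_{2|1}(C_G)\ge k-c]>1-2^{-c}.$$

*Proof.* Without intervention every variable is $0$, so $\mathsf{Obs}(C_G)=\delta_{0^n}$.

Let $z_i$ be the state under $\mathrm{do}(X_i=1)$. The parents of $i$ are upstream of the intervention and remain $0$, and every equation other than the $i$th still holds. Thus $z_i=Wz_i+e_i$, where $e_i$ is the $i$th unit vector. The matrix $Z$ with columns $z_1,\dots,z_n$ therefore satisfies
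$$(I-W)Z=I,\qquad\text{so}\qquad W=I-Z^{-1}.\tag{2}$$
Hence the $2^k$ graphs have distinct intervention answers, and Lemma 3.4 gives both bounds. ∎

For $n=2m+1$, let $E$ consist of all edges from $\{1,\dots,m\}$ to $\{m+1,\dots,2m\}$. Then $k=m^2$, which gives the bounds of [6, Theorem 4.4]. Here even the matrix inverse is unnecessary, since $z_i$ is the indicator of $i$ and its children.

Taking $E=\{i\to j:i<j\}$ instead gives $k=\binom n2$. For either choice, $c=k/2$ shows that the gap is $\Theta(n^2)$ outside an event of probability $\exp(-\Omega(n^2))$.

To see how shortcuts are detected, consider the chain $1\to2\to3$. It has $z_1=(1,1,1)$, and adding the edge $1\to3$ changes this to $(1,1,0)$.

### 4.2 Bipartite Graphs

The theorem in [6] is stated for a particular family. We now prove that statement as well.

**Definition 4.3 (Emadi's bipartite SCM).** Split $n=2m+1$ variables, in a fixed computable way, into a root $r$ and layers $A,B$ of size $m$. For $G\subseteq A\times B$, the model $M_G$ has one fair bit $U$ and equations
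$$X_r:=U,\qquad X_a:=X_r\quad(a\in A),\qquad X_b:=X_r\wedge\bigwedge_{(a,b)\in G}X_a\quad(b\in B),$$
where an empty AND is $1$.

**Theorem 4.4 (Quadratic separation for the original family).** *Every $M_G$ has observational law $P^\star=\frac12\delta_{0^n}+\frac12\delta_{1^n}$, so $\mathrm{DL}_1(M_G)=O(1)$. Moreover:*

1. ***Upper bound.*** *For every $G$, $\mathrm{DL}_2(M_G)\le m^2+O(1)$.*
2. ***Lower bound.*** *For uniform $G\subseteq A\times B$ and every $c\ge0$,*
$$\Pr[\Delta_{2|1}(M_G)\ge m^2-c]>1-2^{-c}.$$

*In particular, the gap is at least $m^2/2$ except with probability less than $2^{-m^2/2}$.*

*Proof.* Force a set $S\subseteq A$ to zero, and let $N_G(S)\subseteq B$ be its set of neighbors. Each neighbor has a zero input, and every remaining variable is a conjunction of copies of $U$. Thus
$$X_v=U\cdot\mathbf 1[v\notin S\cup N_G(S)].\tag{3}$$
For $S=\varnothing$ the law is $P^\star$. For $S=\{a\}$ it has exactly one nonzero atom, whose zeros in $B$ are the neighbors of $a$. The $2^{m^2}$ intervention answers are therefore distinct, and Lemma 3.4 applies. ∎

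That nonzero atom is the bitwise complement of the column $z_a$ of $C_G$. The random root only mixes it with an uninformative state, which is why the root can be dropped.

**Remark 4.5 (Keeping the observational law $P^\star$).** The parity argument also works with the observations of [6]. Take a DAG with one source and odd indegree at every other vertex. Set the source to a fair bit $U$ and use parity gates elsewhere. Every variable then equals $U$, so the observational law is $P^\star$. Under $\mathrm{do}(X_i=1)$ the state is $z_i$ if $U=0$ and $1^n$ if $U=1$. This law determines $z_i$, so (2) recovers the graph. The rooted-tree models of [6] are the case of indegree one. If instead each $j\ge2$ may choose any of the $2^{j-2}$ odd subsets of $[j-1]$ as parents, Lemma 3.4 applies with $\log N=\binom{n-1}{2}$.

### 4.3 Degree-Sensitive Optimality

Identity (2) holds for every DAG, so sparse graphs need no separate construction.

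**Definition 4.6 (Finite libraries [6]).** A *gate schema* is a fixed algorithm that computes a bit from any number of parent bits, listed in label order, and a noise value. Fix a finite set $\Gamma$ of schemas and a finite set $\Pi$ of finitely supported rational noise laws. The class $\mathcal M_{n,d}(\Gamma,\Pi)$ consists of the SCMs on $n$ variables that are built from these libraries and have indegree at most $d$.

Parity circuits need one schema, the XOR of the parents and a noise bit, and one noise law, $\delta_0$. Let $D_{n,d}$ be the number of DAGs on $[n]$ of indegree at most $d$.

**Theorem 4.7 (Optimality at every indegree).** *Let $1\le d\le n-1$.*

1. ***Upper bound.*** *For every $M\in\mathcal M_{n,d}(\Gamma,\Pi)$, all description lengths and gaps are at most $\log D_{n,d}+O_{\Gamma,\Pi}(n)$.*
2. ***Lower bound.*** *For a uniform DAG $G$ of indegree at most $d$ and every $c\ge0$,*
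$$\Pr[\Delta_{2|1}(C_G)\ge\log D_{n,d}-c]>1-2^{-c}.$$
3. ***Rates.*** *$\log D_{n,d}=\Theta(nd\log\frac{en}{d})$, and $\log D_{n,n-1}=n^2/2+O(n\log n)$.*

No fixed libraries can therefore improve the leading constant $1/2$.

*Proof sketch.* A model is a graph together with $O(n)$ bits of library choices. The lower bound follows from (2), and the rates from counting parent sets.

### 4.4 Finite-Precision Robustness

**Definition 4.8 (Approximate gap [6]).** Let $\Delta_\varepsilon(M)$ be the length of a shortest program that, given $(\mathsf{Obs}(M),n)$, outputs a list of distributions each within total variation $\varepsilon$ of the corresponding entry of $\mathsf{Int}_1(M)$.

Since $\Delta_\varepsilon\le\Delta_{2|1}$, the upper bounds above still hold.

**Theorem 4.9 (Approximate quadratic separation).** *Let $c\ge0$.*

1. ***Parity circuits.*** *Let $0\le\varepsilon<1$ and $\ell=\lfloor1/(1-\varepsilon)\rfloor$. For uniform $G\subseteq E$ as in Theorem 4.2,*
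$$\Pr[\Delta_\varepsilon(C_G)\ge k-n\log\ell-c]>1-2^{-c}.$$
2. ***Bipartite graphs.*** *For $0\le\varepsilon<1/4$ and uniform $G\subseteq A\times B$,*
$$\Pr[\Delta_\varepsilon(M_G)\ge m^2-c]>1-2^{-c}.$$

The parity bound loses nothing for $\varepsilon<1/2$, and only $O(n)$ bits for any fixed $\varepsilon<1$. Part 2 is the lower bound of [6, Theorem 4.10].

*Proof sketch.* One distribution can approximate at most $\ell$ point masses, so one program serves at most $\ell^n$ parity circuits. In the bipartite family, one program serves at most one graph.

## 5 Counterfactual Separations: Parity with Fair Noise

Fair noise hides the graph from every intervention, but it cancels when two counterfactual worlds are compared. The full proof for this section is in Appendix B.

**Definition 5.1 (Noisy parity circuit).** For a DAG $G$, let $\widetilde C_G$ be the SCM $X=WX+U$ over $\mathbb F_2$, where $U_1,\dots,U_n$ are independent fair bits.

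**Theorem 5.2 (Counterfactual gap).** *All $\widetilde C_G$ on $n$ variables have uniform observations and the same $\mathsf{Int}_{\rm all}$, whose description length is $O(1)$. Let $\mathcal F$ be a nonempty set of DAGs on $[n]$.*

1. ***Upper bound.*** *If $\mathcal F$ is computable from $n$, then $\mathrm{DL}_3(\widetilde C_G)\le\log|\mathcal F|+O(1)$ for all $G\in\mathcal F$. If it is computable from $n$ and a parameter $d\in[n]$, the same holds with $O(\log n)$ in place of $O(1)$.*
2. ***Lower bound.*** *For uniform $G\in\mathcal F$ and every $c\ge0$,*
$$\Pr\bigl[\Delta(\mathsf{CF}_1\mid\mathsf{Int}_{\rm all};\widetilde C_G)\ge\log|\mathcal F|-c\bigr]>1-2^{-c}.$$

Subgraphs of a perfect matching give the modular-XOR bounds of [6, Theorem 5.3]. Two-layer graphs of indegree at most $d$ give the masked-parity bounds of [6, Theorem 5.4]. Allowing all edges $i\to j$ with $i<j$ gives $\binom n2$ bits, whose leading constant is optimal by Theorem 4.7.

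*Proof sketch.* Under any intervention the free variables are uniform. The XOR of $X^{(i\leftarrow0)}$ and $X^{(i\leftarrow1)}$ is always $z_i$, so (2) recovers the graph.

## 6 Conclusion

The quadratic gap already appears in a noiseless XOR circuit. Its resting state is zero for every wiring, and its responses to single interventions form a matrix whose inverse gives the wiring. This one fact also yields the sparse, approximate, and counterfactual separations. We have not revisited the results of [6] on learning, experiment counts, faithfulness, or confounding. For libraries containing parity and zero noise, Theorem 4.7 determines the largest interventional gap to within $O(n)$ bits. The dependence of that remaining term on the libraries is left open.

## Appendix A: Proofs for Section 4

### A.1 Degree-Sensitive Optimality

*Proof of Theorem 4.7.*

**Upper bound.** Encode $d$ in $O(\log n)$ self-delimiting bits. Then give the index of the graph in $\lceil\log D_{n,d}\rceil$ bits, and the gate and noise law of each variable in $\lceil\log(|\Gamma||\Pi|)\rceil$ bits. A fixed program reconstructs the model and computes any of its answers.

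**Lower bound.** These $D_{n,d}$ parity circuits all have observational law $\delta_{0^n}$, and their intervention answers are distinct by (2). Apply Lemma 3.4.

**Rates.** Every DAG has a topological order, and each order admits $2^{\binom n2}$ DAGs. Hence
$$2^{\binom n2}\le D_{n,n-1}\le n!\,2^{\binom n2},$$
which gives the second estimate.

For general $d$,
$$(d/n)^d\sum_{s\le d}\binom ns\le(1+d/n)^n\le e^d.$$
Each vertex thus has at most $(en/d)^d$ possible parent sets, so $\log D_{n,d}\le nd\log(en/d)$.

For the reverse bound, put $h=\lfloor n/2\rfloor$ and $q=\min(d,h)$. Then $h\ge n/3$, and $q\ge d/2$ because $d\le n-1\le2h$. Choose $q$ disjoint blocks of size $\lfloor h/q\rfloor$ in $[h]$, and let each vertex outside $[h]$ take at most one parent from each block. This produces $y^{q(n-h)}$ DAGs of indegree at most $d$, where
$$y=1+\lfloor h/q\rfloor\ge\max\{2,\ n/(3d)\}.$$
Since $en/d\le3ey\le y^5$, we obtain
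$$\log D_{n,d}\ge\frac{nd}{4}\log y\ge\frac{nd}{20}\log\frac{en}{d}.\qquad∎$$

### A.2 Finite-Precision Robustness

*Proof of Theorem 4.9.*

**Parity circuits.** Fix a program that outputs a valid list on the common input $(\delta_{0^n},n)$, and let $\mu_i$ be its distribution for $\mathrm{do}(X_i=1)$. The total variation between $\mu_i$ and $\delta_z$ is $1-\mu_i(z)$. If the program is $\varepsilon$-accurate for $C_G$, then $\mu_i(z_i)\ge1-\varepsilon$, which leaves at most $\ell$ choices for each $z_i$. By (2), the program is accurate for at most $\ell^n$ graphs. By (1), fewer than $2^t\ell^n$ of the $2^k$ graphs have $\Delta_\varepsilon(C_G)<t$. Take $t=k-n\log\ell-c$.

**Bipartite graphs.** If $G\ne G'$, some $a\in A$ has different neighbors in the two graphs. By (3), the two laws under $\mathrm{do}(X_a=0)$ are $\frac12\delta_{0^n}+\frac12\delta_x$ and $\frac12\delta_{0^n}+\frac12\delta_{x'}$ with $x\ne x'$. Their total variation is $1/2>2\varepsilon$, so no program is accurate for both graphs on the common input $(P^\star,n)$. Apply (1) with $t=m^2-c$. ∎

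## Appendix B: Proofs for Section 5

*Proof of Theorem 5.2.*

**Common interventional answers.** Fix $\mathrm{do}(X_S=x_S)$, allowing $S=\varnothing$. Each state $x$ extending $x_S$ arises from exactly one value of $(U_j)_{j\notin S}$, namely $U_j=x_j+(Wx)_j$. The law is therefore uniform on these states for every $G$. A fixed program lists all these laws from $n$.

**Upper bound.** Use the code of Lemma 3.4, preceded by a self-delimiting code for $d$ when that parameter is present.

**Lower bound.** Put $Y=X^{(i\leftarrow0)}+X^{(i\leftarrow1)}$ over $\mathbb F_2$. Then $Y_i=1$. For $j\ne i$, the two occurrences of $U_j$ cancel, leaving $Y_j=(WY)_j$. These are the equations of $C_G$ under $\mathrm{do}(X_i=1)$, and by acyclicity their only solution is $z_i$. Thus $\mathsf{CF}_1(\widetilde C_G)$ determines $Z$, and hence $G$ by (2). Lemma 3.4 completes the proof. ∎
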